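\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\def\tY{\mathcal Y}
\def\tP{\mathcal P}
\def\one{\mathbf 1}

\begin{document}

\begin{center}
\textbf{\Large Minimax error exponents for tensor block models\\ whose clusters differ in a single block}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how accurately a noisy block tensor can be clustered when two clusters need only differ in one block mean. This is the separation under which Wang and Zeng proved that least squares is consistent. We construct a least favorable tensor and determine the minimax misclassification rate, including the constant in its exponent. The result covers every tensor order, arbitrary unknown block means, and any polynomial growth of the number and imbalance of the clusters. The exponent is smaller than the usual two-point testing exponent when there are polynomially many clusters, and it can jump as the signal increases. We also find the minimax rate for estimating the tensor entry by entry, with no separation at all. Least squares can miss these limits by a power of the dimension.
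\end{abstract}

\section{Introduction}

Data indexed by several factors, such as genes, tissues and donors, are often summarized by grouping the levels of each factor and reporting one mean per combination of groups. The tensor block model (TBM) of Wang and Zeng~\cite{WZ} formalizes this practice. Their theory asks for very little separation. Two clusters count as different once they differ in a single block mean, and no rank, eigenvalue or assortativity condition is imposed. Consider an order-$K$ tensor of side $d$ with block means $\mathcal C$, noise level $\sigma$, cluster proportions at least $\tau$, and squared gap $\delta_{\min}$. Their Theorem 2 bounds the clustering error of least squares by a multiple of
\begin{equation}\label{eq:WZ}
\frac{\sigma\|\mathcal C\|_{\max}}{\delta_{\min}\,\tau^{(3K-2)/2}}\;d^{-(K-1)/2}.
\end{equation}

This paper determines how far~\eqref{eq:WZ} can be improved. The answer depends on the signal only through $\delta_{\min}(\tau d)^{K-1}/\sigma^2$. A tensor made of disjoint raised blocks on a flat background gives a lower bound, and the main work is to show that no other tensor is harder. The difficulty is that the block separating two clusters is unknown. It is one of polynomially many blocks, and its own sides are clusters that have not yet been found. Least squares adds up the noise from all of these blocks, and we show that it pays a polynomial price for doing so.

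{\bf Related work.} Han, Luo, Wang and Zhang~\cite{HLWZ} locate the statistical and computational limits of exact clustering in the TBM. Later work treats degree correction~\cite{HW} and heteroskedastic noise~\cite{ZC}. These papers use Euclidean or angular separation between slices and clusters of comparable size, and they do not identify the constant in the error exponent. Sharp exponents or thresholds are known for assortative networks~\cite{ZZ}, for general networks with a fixed number of communities~\cite{AS}, and for bipartite networks~\cite{ZA}. There the answer is that of a test between two clusters. Chen and Xu~\cite{CX} allow many clusters in planted models, up to constant factors.

The closest results concern a single hidden submatrix~\cite{BIS,HWX}; see~\cite{CPSB,LZ} for sub-tensors. They exhibit two competing obstacles, finding the block and classifying one index. Our lower bound adapts this idea to many blocks of unknown sizes. To our knowledge, neither the resulting exponent nor a matching upper bound for arbitrary block means was known, even for matrices. The upper bound borrows the use of description lengths from~\cite{BC} and the ball-growing argument from~\cite{AP,In}.

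\section{Preliminaries}

Tensors have order $K\ge2$ and side $d$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry of a tensor or vector. A slice is obtained by fixing the index in one mode. The indicator of a set $A$ is $\one_A$, and $\bar\Phi$ is the standard normal tail.

A clustering $z=(z_1,\dots,z_K)$ consists of one partition of $[d]$ for each mode. A block is a product of clusters, one from each mode. Let $m(z_k,z'_k)$ be the least number of indices whose removal makes two partitions equal. This is the Hamming distance after the best relabeling. The misclassification rate is
\[
\ell(z,z')=\frac1d\max_k m(z_k,z'_k).
\]
The loss in~\cite{WZ} is the largest runner-up entry in a column of the confusion matrix. It is at most $\ell$, so our upper bounds apply to it. We use $\ell$ because their loss is already of order $R^{-2}$ for a random guess among $R$ equal clusters.

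\section{Tensor block model}

We observe $\tY=\Theta+\mathcal E$. The entries $\varepsilon$ of $\mathcal E$ are independent, have mean zero, and satisfy $\mathbb Ee^{\lambda\varepsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. This includes Gaussian, binary and mixed data. By Gaussian noise we mean i.i.d.\ $N(0,\sigma^2)$ entries.

The parameter space $\tP=\tP(R,n,\delta)$ consists of the tensors $\Theta$ that are constant on the blocks of a clustering $z$ for which, in every mode,
\begin{itemize}
\item there are at most $R$ clusters, each with at least $n=\tau d$ elements;
\item slices of $\Theta$ from different clusters differ by at least $\sqrt\delta$ in some entry.
\end{itemize}
The second condition is $\delta_{\min}\ge\delta$ in the notation of~\cite{WZ}, and it makes $z$ a function of $\Theta$. The block means need not be bounded. Define the signal strength
\[
\Delta^2=\delta n^{K-1}/\sigma^2 .
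\]

\begin{ass}[Polynomial scaling]\label{ass}
The order $K$ is fixed, $R\ge2$, $Rn\le d/2$, and as $d\to\infty$,
\[
\frac{\log R}{\log d}\to\rho,\qquad \frac{\log(1/\tau)}{\log d}\to\gamma,\qquad \frac{\Delta^2}{\log d}\to s,
\]
where $0\le\rho\le\gamma<1$ and $0<s<\infty$.
\end{ass}

\begin{exam}[Raised blocks]\label{ex}
In each mode $k$ take disjoint sets $A_{k,1},\dots,A_{k,R-1}$, and call the remaining indices the background. Put
\[
\Theta=\sqrt\delta\sum_{a=1}^{R-1}\one_{A_{1,a}}\otimes\cdots\otimes\one_{A_{K,a}} .
\]
If every set and every background has at least $n$ elements, then $\Theta\in\tP$.
\end{exam}

Our estimator replaces the sum of squares by linear tests. To each $\Theta\in\tP$ we attach a finite family $\mathcal W_\Theta$ of nonzero tensors, with costs $h_\Theta(w)$ satisfying
\begin{equation}\label{eq:kraft}
\sum_{w\in\mathcal W_\Theta}e^{-h_\Theta(w)}\le1 .
\end{equation}
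The families are specified in Appendix~\ref{sec:not} and do not depend on the data. A typical test sums one block from each of several slices. It is cheap when, according to $\Theta$, that block distinguishes the slice from similar ones. The \emph{slack} of a candidate $\Theta$ is
\[
\max_{w\in\mathcal W_\Theta}\left\{\frac{\langle w,\tY-\Theta\rangle^2}{2\sigma^2\|w\|^2}-h_\Theta(w)\right\}.
\]
Let $\hat\xi$ be the least nonnegative integer such that some $\Theta\in\tP$ has slack at most $\hat\xi$. The estimator $\hat z$ is the clustering of such a tensor, with ties broken in a fixed order.

\section{Statistical convergence}

For $s\ne2K\gamma$, define
\[
\beta_0=\frac{(s-2\rho)_+^2}{8s},\qquad
\beta^*=\begin{cases}\beta_0,& s>2K\gamma,\\ \min\{\beta_0,\ \gamma-\rho\},& s<2K\gamma.\end{cases}
\]
We begin with what no method can improve.

\begin{theorem}[Lower bound]\label{thm:low}
Suppose that Assumption~\ref{ass} holds, $s\neq 2K\gamma$, and the noise is Gaussian. Every estimator $\tilde z$ satisfies
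\[
\sup_{\Theta\in\tP}\mathbb E\,\ell(\tilde z,z)\ge d^{-\beta^*-o(1)} .
\]
If $\beta^*<1$, then also $\inf_{\Theta\in\tP}\mathbb P(\tilde z=z)\to0$. Both statements hold with $\Theta$ restricted to the tensors of Example~\ref{ex}.
\end{theorem}

The exponent has two sources. The term $\beta_0$ comes from classifying one index when the block means and the other modes are known. It is below the two-point exponent $s/8$ whenever $\rho>0$, because a background index can be mistaken for a member of any of $R-1$ clusters. The term $\gamma-\rho$ comes from locating the blocks. For $s<2K\gamma$ they cannot be located, and a constant fraction of their $(R-1)n$ indices is misclassified.

The main result is that there is no further obstacle.

\begin{theorem}[Matching upper bound]\label{thm:up}
Suppose that Assumption~\ref{ass} holds and $s\neq2K\gamma$, and fix $0<\beta<\beta^*$. For all large $d$,
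\[
\mathbb E\,\ell(\hat z,z)\le 7d^{-\beta}
\]
uniformly over $\Theta\in\tP$ and over $\sigma$-sub-Gaussian noise. Hence the minimax misclassification rate is $d^{-\beta^*+o(1)}$.
\end{theorem}

We compare this with~\eqref{eq:WZ}. Since $\delta_{\min}\le4\|\mathcal C\|_{\max}^2$, that bound is at best of order $\tau^{-(2K-1)/2}/\Delta$ when $\delta_{\min}=\delta$. It is vacuous under Assumption~\ref{ass} whenever $\gamma>0$. Theorem~\ref{thm:up} also shows that, for $s>2K\gamma$, not knowing the $R^K$ block means costs nothing in the exponent. This remains true when they far outnumber the $Kd$ labels.

The exponent can be discontinuous. If $\rho=\gamma>0$, it jumps from $0$ to $(K-1)^2\gamma/(4K)$ at $s=2K\gamma$. If $\rho=0<\gamma$, there is a jump exactly when $K\ge5$. The condition $\beta^*>1$ gives the threshold for exact recovery,
\[
s>\max\bigl\{2(1+\sqrt{1+\rho})^2,\ 2K\gamma\bigr\}.
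\]

A better analysis of least squares would not reach these limits.

\begin{prop}[Suboptimality of least squares]\label{prop:ls}
In Example~\ref{ex}, let every $A_{k,a}$ have exactly $n\ge2$ elements. Suppose that $Rn\le d$, $R\to\infty$, the noise is Gaussian, and
\[
\Delta^2\le\sqrt{R^{K-1}/n}.
\]
With probability tending to one, $z$ does not minimize the residual sum of squares, even among clusterings with the true cluster sizes. On this event, least squares with $R$ clusters per mode has $\|\hat\Theta_{\rm LS}-\Theta\|_{\max}^2\ge\delta/4$.
\end{prop}

For instance, if $K=3$ and $R\asymp n\asymp\sqrt d$, least squares fails at $\Delta^2\asymp d^{1/4}$, although $\Delta^2\asymp\log d$ suffices. Table~\ref{tab} collects the comparisons.

\begin{table}[h]
\centering\small
\begin{tabular}{c|ccc}
Method & Clustering error & $\Delta^2$ for exact recovery & $n^{K-1}\|\hat\Theta-\Theta\|_{\max}^2/\sigma^2$\\ \hline
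Least squares~\cite{WZ} & bound~\eqref{eq:WZ} & $\gtrsim\sqrt{R^{K-1}/n}$ & $\gtrsim\sqrt{R^{K-1}/n}$\\
Minimax (this paper) & $d^{-\beta^*+o(1)}$ & $\asymp\log d$ & $\asymp\log d$\\ \hline
\end{tabular}
\caption{Worst-case performance. The last column is the subject of Section~\ref{sec:max}.}\label{tab}
\end{table}

\section{Extension to entrywise estimation}\label{sec:max}

Without a gap the clusters cannot be recovered, but every entry of $\Theta$ can still be estimated. Theorem 1 of~\cite{WZ} controls the average squared error. The next result controls the largest one.

\begin{theorem}[Minimax rate in the maximum norm]\label{thm:max}
Let $2\le n\le d/4$. There is an estimator, depending only on $\tY$ and $n$, such that for every block tensor whose clusters have at least $n$ elements,
\[
\|\hat\Theta-\Theta\|_{\max}^2\le C_K\,\frac{\sigma^2\log d}{n^{K-1}}
\]
with probability at least $1-2(K+1)d^{-2}$. Here $C_K$ depends only on $K$. Under Gaussian noise, if $C_K$ is replaced by $1/5$, the worst-case probability of this event tends to zero for every estimator as $d\to\infty$.
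\end{theorem}

This is the accuracy with which one slice, on its own, determines its block averages when the other modes are known. The estimator is a form of neighborhood smoothing~\cite{ZLZ}. Its new ingredient is a short list of sub-tensors, learned from the data, on which all distances in the maximum norm are nearly attained.

\section{Conclusion}

Under the single-block separation of Wang and Zeng, raised blocks on a flat background are the hardest tensors to cluster, and the best possible error is $d^{-\beta^*+o(1)}$. These are statements about statistical limits. Our estimators use exhaustive search, and $\hat z$ takes $R,n,\delta,\sigma$ as inputs. We have not treated unequal side lengths or the critical point $s=2K\gamma$.

\appendix
\section{Proofs}

Throughout, $\sigma=1$ and $L=\log d$.

\subsection{Proof of Theorem~\ref{thm:low}}\label{sec:low}

{\bf Classifying single indices.} In Example~\ref{ex}, start from fixed sets $A_{k,a}$ of size $n$. Set aside $N=\lfloor d/4\rfloor$ \emph{free} indices from the background of mode 1. At least $d/4+n$ background indices remain, so each free index can be paired with its own mate among them. Independently, leave each free index in the background with probability $1/2$, and otherwise add it to a uniformly chosen $A_{1,a}$. The resulting tensor lies in $\tP$.

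An estimator decides whether each free index shares a cluster with its mate. A wrong decision forces the removal of one member of the pair. Hence $m(\tilde z_1,z_1)$ is at least the number of wrong decisions.

The normalized sums of a free slice over the $R-1$ sets $A_{2,a}\times\cdots\times A_{K,a}$ form a sufficient statistic $y$. It is standard normal for a background index, and its coordinate $a$ is shifted by $\Delta$ for an index in $A_{1,a}$. The likelihood ratio against the background is $\Lambda=(R-1)^{-1}\sum_ae^{\Delta y_a-\Delta^2/2}$. It is at least one if $\max_ay_a\ge x:=\Delta/2+\log(R-1)/\Delta$. The Bayes error of one decision is therefore
\[
p=\tfrac12\mathbb E_0\min(1,\Lambda)\ge\tfrac14\min\{1,(R-1)\bar\Phi(x)\}=d^{-(s-2\rho)^2/(8s)-o(1)} .
\]
Thus the Bayes risk is at least $Np/d$. The free labels are independent given $\tY$, so all decisions are correct with probability at most $(1-p)^N$. If $s<2\rho$, we apply this with $\delta$ increased so that $s=2\rho$, which only shrinks $\tP$. We obtain the lower bound $d^{-\beta_0-o(1)}$, and the failure of exact recovery when $\beta_0<1$.

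{\bf Locating the blocks.} Let $s<2K\gamma$ and $M=(R-1)n$. Draw the sets $A_{k,a}$ uniformly among all configurations of disjoint sets of size $n$. The number of configurations is
\[
N'\ge(d/2n)^{KM}=\exp\{(K\gamma+o(1))ML\}.
\]
Fix $\epsilon>0$ and a value of $\tilde z$. A configuration with $\ell(\tilde z,z)\le\epsilon M/d$ is determined, in each mode, by the removed indices with their labels and by the cluster of $\tilde z$, if any, matched to each label. So there are at most $V=\exp\{2K(\epsilon M+R)L\}$ such configurations. Note that $R=o(M)$.

Under each configuration, the log-likelihood ratio against pure noise is $N(M\Delta^2/2,M\Delta^2)$. It exceeds $(1+\epsilon)M\Delta^2/2$ with probability $o(1)$. Changing measure on the complement of this event and averaging over configurations gives
\[
\mathbb P\{\ell(\tilde z,z)\le\epsilon M/d\}\le o(1)+e^{(1+\epsilon)M\Delta^2/2}\,V/N' .
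\]
This tends to zero when $(1+\epsilon)s/2+2K\epsilon<K\gamma$. Since $M/d=d^{-(\gamma-\rho)+o(1)}$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:up}}

The theorem reduces to a deterministic statement.

{\bf Claim.} \emph{For large $d$ the following holds. Let $\Theta,\Theta'\in\tP$, with clusterings $z,z'$, both have slack at most $\xi$ for the same $\tY$. If $m:=\max_km(z_k,z'_k)\ge\max(1,d^{1-\beta})$, then $\xi>m+(\beta-1)_+L$.}

Indeed, by~\eqref{eq:kraft} and a union bound, the true tensor has slack above $x\geq0$ with probability at most $2e^{-x}$. Let $\xi$ be the least nonnegative integer that bounds its slack. Then $\hat\xi\le\xi$ and $\mathbb P(\xi>x)\le2e^{1-x}$. The Claim gives
\[
d\,\mathbb E\,\ell(\hat z,z)\le d^{1-\beta}+\mathbb E\{\xi-(\beta-1)_+L\}_+\le(1+2e)d^{1-\beta}.
\]

Suppose that the Claim fails along a sequence $d\to\infty$. We may take $\xi=m+(\beta-1)_+L$, so that $\xi=O(mL)$. All asymptotic notation refers to this sequence. We will show that $z$ and $z'$ are at distance $o(m)$, a contradiction.

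\subsubsection{Notations}\label{sec:not}

{\bf Costs.} A \emph{construction} is a fixed rule that takes a tensor in $\tP$ and a finite sequence of choices, and returns an object. A choice is of one of two kinds. It may be an integer $0\le j\le d^{K+1}$, charged $2\log(j+2)$. Or it may be an element of a finite set determined by the input tensor and the earlier choices, charged the logarithm of the size of that set. An object \emph{costs $h$ given $\Theta$} if it is returned on input $\Theta$ with total charge at most $h$. For example, a subset of size $q\ge1$ of a known $N$-set costs $q\log(eN/q)+O(q)$.

A construction does not read $\tY$ or a second tensor. Whatever it needs to know about them must be supplied as choices. The proofs below use a bounded number of constructions that return tensors, and selecting one of them is the first choice. We define $\mathcal W_\Theta$ as the set of their nonzero outputs over all choices, and $h_\Theta(w)$ as the least charge of $w$. Since $\sum_j(j+2)^{-2}<1$, inequality~\eqref{eq:kraft} holds. The constructions inspect their input only through finitely many linear inequalities, so $\hat z$ is measurable.

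Put $D=\Theta-\Theta'$. If $w$ costs $h$ given $\Theta$, then
\begin{equation}\label{eq:one}
|\langle w,\tY-\Theta\rangle|\le\|w\|\sqrt{2(h+\xi)},
\end{equation}
and likewise for $\Theta'$. When no tensor is named, ``costs $h$'' means given $\Theta$ and also given $\Theta'$. In that case
\begin{equation}\label{eq:two}
\langle w,D\rangle^2\le8(h+\xi)\|w\|^2 .
\end{equation}
The pair $(z,z')$ costs $O(mL)$: list the removed indices and the clusters they join.

{\bf Parameters.} Let
\[
\omega=\lfloor\log L\rfloor,\qquad \kappa=\Delta/\omega,\qquad T=\omega^7,\qquad\alpha=e^{-\sqrt L}.
\]
Recall that $\Delta\asymp\sqrt L$ and $n=d^{1-\gamma+o(1)}$. We often use the following fact.
\begin{quote}
($*$) A collection of clusters of total size $O(\omega^6m)$ has $O(\omega^6m/n)$ members. Naming them, each by one of its indices, and attaching $d^{o(1)}$ further indices to each, costs $O(m)$.
\end{quote}

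{\bf Cells.} In a given mode, $a$ denotes a cluster of $z$ and $r$ a cluster of $z'$. Index $i$ lies in $a(i)$ and in $r(i)$. A nonempty set $a\cap r$ is a \emph{cell}. A cell and its indices are \emph{rare} if $|a\cap r|<\alpha|r|$.

Fix, by a rule depending only on $(z,z')$, a smallest set of indices whose removal makes the two partitions equal. It is a union of cells, and the remaining cells match some clusters of $z$ with \emph{partners} in $z'$. A remaining cell that is rare is smaller than the removed part of its $z'$-cluster. So each mode has at most $2m$ rare indices.

Partners $a,r$ are \emph{intact} if $|a\triangle r|\le|a\cap r|/\omega$. All other clusters are \emph{broken}. The sets $a\triangle r$ of partners have total size at most $2m$. Hence, in each mode, the broken clusters of either clustering have total size at most $3\omega m$.

{\bf Probes.} For each cluster $a$ of $z$, define
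\[
f_a=\sqrt n\,\one_{\hat a}/|\hat a|,
\]
where $\hat a=a\cap r$ if $a$ is intact with partner $r$, and $\hat a$ consists of the first $n$ elements of $a$ otherwise. Let $f^\circ_a$ be $f_a$ with its rare indices set to zero. For intact $a$ the two vectors agree. We call a system $g\in\{f,f^\circ\}$ \emph{cheap} if the vectors $g_a$ of all broken $a$ together cost $o(mL)$.

From now on we describe mode 1; every statement applies to each mode. A \emph{box} $b$ is a product of clusters of $z$ in the other modes, and $g_b$ is the tensor product of the corresponding vectors $g_a$. Boxes of $z'$ are denoted by $b'$. We use four families:
\[
(f_b)_b,\qquad(f_b^\circ)_b,\qquad(f_b-f_b^\circ)_b,\qquad(\one_{b'}/\sqrt{|b'|})_{b'} .
\]
Each is determined by $(z,z')$ and consists of tensors with disjoint supports and norms at most $2$.

Let $D_i$ be slice $i$ of $D$, and let $\Theta_a,\Theta'_r$ be the slices shared by the indices of a cluster. The \emph{profiles} for a system $g$ are the vectors
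\[
u_a=(\langle\Theta_a,g_b\rangle)_b,\qquad u_r=(\langle\Theta'_r,g_b\rangle)_b .
\]
Thus $(\langle D_i,g_b\rangle)_b=u_{a(i)}-u_{r(i)}$. For $g=f$, the gap condition says that
\begin{equation}\label{eq:gap}
\|u_a-u_{a'}\|_{\max}\ge\Delta\quad\text{for }a\neq a'.
\end{equation}

\subsubsection{Auxiliary results}

The first lemma shows that $D$ has few large coefficients, however many boxes there are.

\begin{lemma}\label{lem:count}
Let $(g_b)$ be one of the four families, let $X_{ib}=\langle D_i,g_b\rangle$, and let $N(x)$ count the entries of $X$ above $x$ in absolute value. Suppose that $(z,z')$ costs $h\ge\xi+\sqrt L$. For $x\in\{\kappa,\Delta/3,\omega\Delta\}$,
\[
N(x)=O\bigl(hx^{-2}(1+L/x^2)^2\bigr).
\]
\end{lemma}

\begin{proof}
Let $J=\lceil C_1(1+L/x^2)\rceil$ for a large constant $C_1$, and let $\nu=x/(4J)$. Note that $\nu\to\infty$. Let $P$ and $P'$ average the rows of $X$ over the clusters of $z$ and $z'$, respectively.

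Suppose that $M_1$ entries of $PX$ exceed $\nu$ in absolute value. They come from at most $M_1/n$ pairs $(a,b)$. The sum of $\pm\one_a\otimes g_b$ over these pairs, with suitable signs, has inner product at least $M_1\nu$ with $D$. Its squared norm is at most $4M_1$ and its cost is $O(h+M_1L/n)$. Since $L/n\to0$, \eqref{eq:two} gives $M_1=O(h/\nu^2)$. The same holds for $P'$. So the set $B$ of entries where $|PX|>\nu$ or $|P'X|>\nu$ has size $O(h/\nu^2)$.

It suffices to rule out $N(x)\ge C_2h/\nu^2$ for a large constant $C_2$. Assume this inequality, so that $|B|\le N(x)/2$. Put $x_j=x-2j\nu\ge x/2$ for $0\le j\le J$. For $j<J$, let $E_j$ be the set of entries outside $B$ with $|X|>x_j$. Then $|E_j|\ge N(x_j)/2$.

The matrix $X-P'X$ is determined by $\Theta$ and $z'$, because the contribution of $\Theta'$ cancels. Its entries above $x_j-\nu$ in absolute value include $E_j$, and there are at most $N(x_{j+1})+|B|\le2N(x_{j+1})$ of them. The same is true of $X-PX$, which is determined by $\Theta'$ and $z$. Given either tensor, we can therefore specify $(z,z')$, $x$ and $j$, and then choose $E_j$ inside a known set of at most that size. Applying~\eqref{eq:two} to $\sum_{(i,b)\in E_j}\operatorname{sign}(X_{ib})\one_{\{i\}}\otimes g_b$ yields
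\[
|E_j|\,x^2\le C\Bigl\{h+|E_j|\log\frac{8eN(x_{j+1})}{N(x_j)}\Bigr\},
\]
where $C$ does not depend on $C_1$ or $C_2$. We have $h\le2|E_j|x^2/C_2$ and $x\to\infty$. For large $C_2$ it follows that $N(x_{j+1})\ge e^{x^2/(4C)}N(x_j)$. After $J$ steps, $N(x/2)\ge d^{C_1/(4C)}$. This is impossible for $C_1>4CK$, since $X$ has at most $d^K$ entries.
\end{proof}

Call $i$ \emph{regular} if, in each of the four families, at most $T$ coefficients of $D_i$ exceed $\kappa$ in absolute value and none exceeds $\omega\Delta$. With $h=O(mL)$, the lemma gives $N(\kappa)=O(\omega^6m)$ and $N(\omega\Delta)=o(m)$. So all but $o(m)$ indices are regular.

For a given system $g$, call intact partners $a,r$ \emph{tame} if $\|u_a-u_r\|_{\max}\le\kappa$. If intact partners are not tame, every index of $a\cap r$ contributes to $N(\kappa)$. So the clusters that are not tame have total size $O(\omega^6m)$, and ($*$) applies to them.

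The next lemma assigns to each profile a short list of coordinates. A coordinate that separates two otherwise similar profiles appears on one of their lists, and it stays there under small perturbations. This stability allows $\Theta$ and $\Theta'$ to describe the same test.

\begin{lemma}\label{lem:list}
To every vector $v$ and family $U=(u_j)$ of at most $d$ vectors one can assign a set $S(v,U)$ of at most $d^{o(1)}$ coordinates with the following property. Suppose that $x$ and $y$ differ by more than $\kappa$ in at most $T$ coordinates, that $|x_b-y_b|\ge\Delta/2$, and that some $u_j$ is within $\kappa$ of $x$ or of $y$. Then there is $v\in\{x,y\}$ such that $b\in S(\tilde v,\tilde U)$ whenever $\tilde v$ is within $\kappa$ of $v$ and each $\tilde u_j$ is within $\kappa$ of $u_j$. Distances are in the maximum norm.
\end{lemma}

\begin{proof}
Let $t=\lfloor\omega/50\rfloor$. Let $B_l(v,U)$ be the set of $j$ such that $u_j$ differs from $v$ by more than $3l\kappa$ in at most $lT$ coordinates. Put $b$ in $S(v,U)$ if, for some $1\le l\le2t$, this set is nonempty and at least a fraction $\frac12d^{-1/t}$ of its members have $|u_{jb}-v_b|>3l\kappa$. Each member accounts for at most $lT$ coordinates. Hence $|S(v,U)|\le8t^2Td^{1/t}=d^{o(1)}$. The definition does not depend on how the coordinates or the members of $U$ are labeled.

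For either choice of $v$, the triangle inequality gives
\[
B_l(x,U)\subset B_{l+1}(\tilde v,\tilde U)\subset B_{l+2}(x,U).
\]
The set $B_1(x,U)$ is nonempty. So some odd $l\le2t-1$ satisfies $|B_{l+2}(x,U)|\le d^{1/t}|B_l(x,U)|$. Every $u_{jb}$ is at distance at least $\Delta/4$ from $x_b$ or from $y_b$. Choose $v\in\{x,y\}$ so that $|u_{jb}-v_b|\ge\Delta/4$ for at least half of $B_l(x,U)$. These members form at least a fraction $\frac12d^{-1/t}$ of $B_{l+1}(\tilde v,\tilde U)$. They satisfy $|\tilde u_{jb}-\tilde v_b|\ge\Delta/4-2\kappa>3(l+1)\kappa$.
\end{proof}

For sharp constants we cannot afford to describe the probes of intact clusters exactly. The following lemma shows that we need not.

\begin{lemma}\label{lem:test}
Let $g\in\{f,f^\circ\}$ and $w=\sum_{i\in I}\pm\one_{\{i\}}\otimes g_{b(i)}$, where $|I|=q\le2m$. The \emph{outline} of $w$ consists of the vectors $g_a$ for broken $a$, the set $I$, the signs, and the names of the clusters forming each $b(i)$. Given $\Theta'$, an intact cluster is named by its partner. If the outline costs $h$ given $\Theta$ and $h'$ given $\Theta'$, then
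\[
|\langle w,D\rangle|\le\sqrt q\,\bigl\{\sqrt{2(h+\xi)}+\sqrt{2(h'+\xi)}+o(\sqrt{mL})\bigr\}.
\]
\end{lemma}

\begin{proof}
Obtain $\tilde w$ from $w$ by replacing $g_a$ with $\sqrt n\one_a/|a|$ for every intact $a$. Each replaced vector moves by at most $\omega^{-1/2}$, so $\|w-\tilde w\|=o(\sqrt q)$. Also $\|\tilde w\|\le\sqrt q$. Given $\Theta$, the outline determines $\tilde w$, and $w-\tilde w$ costs $O(mL)$. Applying~\eqref{eq:one} to both bounds $|\langle w,\tY-\Theta\rangle|$ by $\sqrt q\{\sqrt{2(h+\xi)}+o(\sqrt{mL})\}$. Argue in the same way for $\Theta'$, using $\sqrt n\one_r/|r|$ for the partner $r$ of $a$.
\end{proof}

The next two lemmas pull in opposite directions. Most rare indices show the full gap, but few can show it through a cheap system.

\begin{lemma}\label{lem:full}
All but $o(m)$ rare indices $i$ satisfy $\max_b|\langle D_i,f_b\rangle|\ge\Delta-\kappa$.
\end{lemma}

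\begin{proof}
Use the profiles for $f$. If $i$ is rare and $r(i)$ is tame, its partner is not $a(i)$. The inequality then follows from~\eqref{eq:gap}.

Now fix a cluster $r$ that is not tame. Consider the clusters $a$ for which $a\cap r$ contains a regular index violating the inequality. Each vector $u_a-u_r$ has all its entries below $\Delta-\kappa$ in absolute value, and at most $T$ large entries, meaning above $\kappa$. By~\eqref{eq:gap}, any two of these vectors have large entries of opposite signs in some coordinate.

Assign independent random signs to the coordinates. The events that these signs agree with all the large entries of $u_a-u_r$ are disjoint for different $a$, and each has probability at least $2^{-T}$. So there are at most $2^T$ such clusters $a$. They contribute at most $2^T\alpha|r|$ rare indices. The sum over $r$ is $O(2^T\alpha\omega^6m)=o(m)$.
\end{proof}

\begin{lemma}\label{lem:few}
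If $g\in\{f,f^\circ\}$ is cheap, then only $o(m)$ rare indices $i$ satisfy $\max_b|\langle D_i,g_b\rangle|\ge\Delta-6\kappa$.
\end{lemma}

\begin{proof}
It suffices to count regular indices. For each, let $b(i)$ attain the maximum. Let $U$ be the family of profiles of the tame clusters of $z$, let $U'$ be that of their partners, and let $U_0$ be that of all clusters of $z$.

We first supply the vectors $g_a$ for broken $a$, and the names of all clusters that are broken or not tame. For each cluster $v$ of mode 1 that is not tame, we also supply the list $S(u_v,U)\cup S(u_v,U_0)$. By ($*$) and the hypothesis, all this costs $o(mL)$. After that, $\Theta$ determines $U$ and $\Theta'$ determines $U'$. The reason is that each tensor is constant along its own clusters, so the exact probes of intact clusters are not needed.

Apply Lemma~\ref{lem:list} to $u_{a(i)}$ and $u_{r(i)}$. Use the family $U$ if one of the two clusters is tame, and $U_0$ otherwise. The lemma selects one of the two clusters, which we call the \emph{owner} of $i$. If the owner is not tame, then $b(i)$ is on its supplied list. If the owner belongs to a tame pair $(a,r)$, then $b(i)$ lies in both $S(u_a,U)$ and $S(u_r,U')$. So once the owner is named, $b(i)$ costs $o(L)$ given either tensor.

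Let $I$ be the set of indices owned by $a(i)$, and suppose that $q=|I|\ge1$. Form $w$ as in Lemma~\ref{lem:test}, with the signs of $\langle D_i,g_{b(i)}\rangle$. Given $\Theta$, the index determines its owner. Given $\Theta'$, the owner is one of at most $R$ alternatives. The two costs of the outline are therefore
\[
h=q\log(ed/q)+o(mL),\qquad h'=h+q\log R .
\]
We have $h+\xi\le q\beta L+o(mL)$. For $\beta\le1$, this follows from $d/m\le d^\beta$, $q\log(em/q)\le m$ and $\xi=m$. For $\beta>1$, it follows from $\xi\le m+q(\beta-1)L$. Lemma~\ref{lem:test} now gives
\[
q(\Delta-6\kappa)\le q\sqrt L\bigl\{\sqrt{2\beta}+\sqrt{2(\beta+\rho)}\bigr\}+o(\sqrt{qmL}).
\]
The condition $0<\beta<\beta_0$ implies $\sqrt{2\beta}+\sqrt{2(\beta+\rho)}<\sqrt s$. Hence $q=o(m)$. For the indices owned by $r(i)$, the two costs are interchanged and the conclusion is the same.
\end{proof}

It remains to show that $f$ is cheap. This is where the threshold $2K\gamma$ enters.

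\begin{lemma}\label{lem:cheap}
The system $f$ is cheap.
\end{lemma}

\begin{proof}
Given $\Theta$, it is enough to name the broken clusters, so only the cost given $\Theta'$ is at issue. If $s<2K\gamma$, then $\beta<\gamma-\rho$ and $Rn=o(m)$. Listing the sets $\hat a$ of the broken clusters costs $O(RnL)=o(mL)$. If $m<\sqrt n$, there are no broken clusters. We may therefore assume that $s>2K\gamma$ and $m\ge\sqrt n$. In particular, $\xi=o(mL)$.

\emph{Step 1: describing the broken clusters.} Given $\Theta'$, a cell of size $q$ that is not rare costs $O(L+q\log(e/\alpha))$, and it has $q\ge\alpha n$. So all such cells within broken clusters of $z$ cost $O(\omega m\sqrt L)=o(mL)$. Marking a subset of the indices in these cells, or in the broken clusters when $\Theta$ is given, costs $O(\omega m)$. It follows that $f^\circ$ is cheap.

If a broken cluster $a$ has $q_a\geq1$ rare indices, the logarithm of the number of ways to choose them is at most
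\[
q_a\log(ed/q_a)\le q_a\log(d/n)+n .
\]
Let $Q$ be the number of rare indices in broken clusters of $z$, in the mode where this number is largest. Call that mode 1. Then all broken clusters of $z$, in all modes, cost
\begin{equation}\label{eq:broken}
K\gamma LQ+o(mL)
\end{equation}
given $\Theta'$. It suffices to prove that $Q=o(m)$.

\emph{Step 2: each cluster needs few boxes.} Apply Lemma~\ref{lem:full}, and Lemma~\ref{lem:few} with $g=f^\circ$. Among the $Q$ indices, they give a set $I$ of $q=Q-o(m)$ regular ones, each with a box $b(i)$ such that
\[
|\langle D_i,f_{b(i)}\rangle|\ge\Delta-\kappa,\qquad|\langle D_i,f_{b(i)}-f^\circ_{b(i)}\rangle|>5\kappa .
\]
Let $\Pi$ average a slice over the boxes of $z'$. We claim that, for every regular $i$ and every $b$,
\begin{equation}\label{eq:rare}
|\langle\Pi D_i,f_b-f_b^\circ\rangle|\le2\kappa .
\end{equation}
Expand $\Pi D_i$ in the orthonormal family $\one_{b'}/\sqrt{|b'|}$. The terms with coefficients at most $\kappa$ in absolute value add up to a tensor of maximum norm at most $\kappa n^{-(K-1)/2}$. The entries of $f_b-f^\circ_b$ are nonnegative and sum to at most $n^{(K-1)/2}$. So these terms contribute at most $\kappa$.

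There are at most $T$ other terms, each with coefficient at most $\omega\Delta$. The tensor $f_b-f_b^\circ$ vanishes on $b'$ unless one of the cells forming $b\cap b'$ is rare, and in that case $|b\cap b'|\le\alpha|b'|$. By Cauchy--Schwarz, these terms contribute at most $2T\omega\Delta\sqrt\alpha\le\kappa$. This proves~\eqref{eq:rare}.

If $i,j\in I$ lie in the same cluster of $z$, then $D_i-D_j=\Theta'_{r(j)}-\Theta'_{r(i)}$ is fixed by $\Pi$. By~\eqref{eq:rare},
\[
|\langle D_j,f_{b(i)}-f^\circ_{b(i)}\rangle|>5\kappa-4\kappa=\kappa .
\]
Fixing $j$ and using its regularity, we see that $b(i)$ takes at most $T$ values within each cluster of $z$.

\emph{Step 3: the test.} Let $w=\sum_{i\in I}\pm\one_{\{i\}}\otimes f_{b(i)}$, with the signs of $\langle D_i,f_{b(i)}\rangle$. Suppose that the broken clusters of $z$ are known. Their lists of at most $T$ boxes cost $O(m)$ by ($*$). The set $I$ costs $O(\omega m)$, and the signs and the choices from the lists cost $O(m\log T)$. So the outline of $w$ costs $o(mL)$ given $\Theta$, and it costs~\eqref{eq:broken} given $\Theta'$. Lemma~\ref{lem:test} yields
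\[
q(\Delta-\kappa)\le q\sqrt{2K\gamma L}+o(\sqrt{qmL}).
\]
Since $s>2K\gamma$, we get $q=o(m)$, and hence $Q=o(m)$.
\end{proof}

\subsubsection{Proof of the Claim}

By Lemmas~\ref{lem:full}, \ref{lem:few} and~\ref{lem:cheap}, each mode has $o(m)$ rare indices. If $m<\sqrt n$, every removed index lies in a cell of size at most $m<\alpha n$ and is rare. Some mode has $m$ removed indices, so this is a contradiction.

We may thus assume that $m\ge\sqrt n$, so that $\xi=o(mL)$. Given $\Theta'$, we describe $z$ by listing the removed cells and the clusters they join. The rare indices cost $O(L)$ each. The other cells cost $O(m\sqrt L)$ in total, as in Step 1 above. So $z$ costs $o(mL)$ given $\Theta'$. The hypotheses are symmetric in the two tensors, so $z'$ also costs $o(mL)$ given $\Theta$.

We can now apply Lemma~\ref{lem:count} to $(f_b)$ with $h=o(mL)$. It gives $N(\Delta/3)=o(m)$. After removing $o(m)$ indices, all others satisfy $\|u_{a(i)}-u_{r(i)}\|_{\max}\le\Delta/3$. By~\eqref{eq:gap}, any two of them that share a cluster of $z'$ also share a cluster of $z$. By symmetry, the converse holds after removing $o(m)$ more. Hence $m(z_k,z'_k)=o(m)$ in every mode, contradicting the definition of $m$. \qed

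\subsection{Proof of Proposition~\ref{prop:ls}}

Fix the true partitions of modes $2,\dots,K$, which form $p=R^{K-1}$ boxes. Let $y_i\in\mathbb R^p$ have coordinates $\langle\tY_i,\one_b\rangle/\sqrt{|b|}$. These vectors are independent and Gaussian with identity covariance. For a partition of mode 1, the residual sum of squares is $\|\tY\|^2-\sum_a\|\sum_{i\in a}y_i\|^2/|a|$.

Take two clusters $a,a'$ other than the background, and fix $i\in a$ and $j\in a'$. Put
\[
\mu=\mathbb E(y_i-y_j),\qquad V=\sum_{l\in a\setminus\{i\}}y_l-\sum_{l\in a'\setminus\{j\}}y_l,
\]
so that $\|\mu\|^2=2\Delta^2$. Swapping $i$ and $j$ lowers the residual sum of squares by $\frac2n\langle V,y_j-y_i\rangle$. Given $V$, this is positive with probability $\bar\Phi(\langle\mu,V\rangle/(\sqrt2\|V\|))$.

The vector $V$ is a positive multiple of $\sqrt{(n-1)/2}\,\mu+G$ with $G$ standard normal. Splitting $G$ into its components along $\mu$ and orthogonal to it, we obtain
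\[
\frac{\langle\mu,V\rangle}{\|V\|}\le\frac{\sqrt{2n}\,\Delta^2+\sqrt2\Delta|G_\parallel|}{\|G_\perp\|}=O_{\mathbb P}(1),
\]
because $\sqrt n\Delta^2\le\sqrt p$ and $\|G_\perp\|^2\sim\chi^2_{p-1}$. So the swap is an improvement with probability at least a constant $c>0$. There are $\lfloor(R-1)/2\rfloor\to\infty$ disjoint pairs of clusters, and their events are independent. This proves the first statement.

A partition into at most $R$ clusters, other than the true one, joins two indices from different true clusters. The fitted slices at these indices are equal, so one of them errs by at least $\sqrt\delta/2$ in some entry. \qed

\subsection{Proof of Theorem~\ref{thm:max}}

Call a subset of $[d]$ with $n-1$ elements a \emph{side}, and put $\eta^2=2(K+2)L/(n-1)^{K-1}$. There are at most $d^{K(n-1)}$ products of $K$ sides. With probability at least $1-2d^{-2}$, the average noise on each is at most $\eta$ in absolute value.

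Consider mode 1, and let $B$ range over products of $K-1$ sides in the other modes. For $A\subset[d]$, let $y_A$ and $\theta_A$ be the vectors, indexed by $B$, of the averages of $\tY$ and $\Theta$ over $A\times B$. For a list $\mathcal B$, let $\|\cdot\|_{\mathcal B}$ be the maximum norm restricted to $\mathcal B$. Fix an index $i$, and define the \emph{defect} of $\mathcal B$ as
\[
\max_{A,A'}\bigl\{\|y_A-y_{A'}\|_{\max}-\|y_A-y_{A'}\|_{\mathcal B}\bigr\},
\]
where $A,A'$ range over the sides not containing $i$. Let $\mathcal B_i$ minimize the defect among nonempty lists of at most $d^{K-1}$ products. Let $A_1(i)$ minimize $\|y_{\{i\}}-y_A\|_{\mathcal B_i}$ over the sides not containing $i$. Define $A_k(i)$ in the same way for the other modes. The estimate of entry $(i_1,\dots,i_K)$ is the average of $\tY$ over $A_1(i_1)\times\cdots\times A_K(i_K)$.

Take a list with one product inside each product of true clusters. On this list, $\|\theta_A-\theta_{A'}\|_{\max}$ is attained for all $A,A'$, and it equals the maximum-norm distance between the average slices over $A$ and $A'$. So this list has defect at most $4\eta$, and therefore so does $\mathcal B_i$.

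The list $\mathcal B_i$ is independent of slice $i$. Hence, with probability at least $1-2Kd^{-2}$, we have $\|y_{\{i\}}-\theta_{\{i\}}\|_{\mathcal B_i}\le\eta$ for all indices and modes.

Let $A^*$ be a side that lies in the cluster of $i$ and omits $i$. Then $\theta_{A^*}=\theta_{\{i\}}$ and $\|y_{\{i\}}-y_{A^*}\|_{\mathcal B_i}\le2\eta$. Writing $A=A_1(i)$, we obtain in turn
\[
\|y_A-y_{A^*}\|_{\mathcal B_i}\le4\eta,\qquad\|y_A-y_{A^*}\|_{\max}\le8\eta,\qquad\|\theta_A-\theta_{\{i\}}\|_{\max}\le10\eta .
\]
So the average slice of $\Theta$ over $A_1(i)$ is within $10\eta$ of slice $i$ in every entry. Replacing $i_k$ by $A_k(i_k)$ one mode at a time, and then adding the noise, gives $\|\hat\Theta-\Theta\|_{\max}\le(10K+1)\eta$. Since $n-1\ge n/2$, the upper bound follows.

For the lower bound, use the first construction of Appendix~\ref{sec:low} with $R=2$ and $\Delta^2=L$. It requires only $n\le d/4$. An estimate with squared error at most $\delta/5$ in every entry reveals the labels of all $N$ free indices. This has probability at most $(1-p)^N$, where $p\ge d^{-1/8-o(1)}$, and so it tends to zero. \qed

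\end{document}
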